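# MULTICLASS QUEUEING NETWORKS: A SHORT PROOF OF THE POLYHEDRAL CHARACTERIZATIONS OF ACHIEVABLE PERFORMANCE

Claude

*Autonomous unpublished manuscript*

We consider open multiclass queueing networks with Poisson arrivals, exponential service times, fixed probabilistic routing and load less than one at every station. For preemptive Markovian policies with finite stationary mean queue lengths, Bertsimas, Paschalidis and Tsitsiklis's two polyhedra contain the vector of mean queue lengths. For a single station under work-conserving policies, they describe the convex hull of the achievable vectors exactly. We give a short, self-contained proof of these results. Counting pairs of jobs shows that a certain matrix is skew-symmetric, and this fact yields both polyhedra. Exactness follows from an induction that writes a feasible point as a mixture of priority rules, with weights given by stationary distributions of finite Markov chains. The proof uses no extended polymatroids, greedy algorithm, linear programming duality or separation theorem.

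*AMS subject classifications.* 60K25, 90B15, 90B22.

*Key words and phrases.* Queueing networks, achievable region, Klimov's model, priority rules, flow balance.

## 1. Introduction

In a *multiclass queueing network*, jobs of several classes compete for servers, and a *policy* decides which class each server attends to. Each stable policy produces a vector of mean queue lengths. The convex hull of these vectors is the *achievable region*. A description of this region by linear constraints turns the search for a good policy into a linear program.

Bertsimas, Paschalidis and Tsitsiklis (1994), cited below as BPT, constructed two polyhedra that contain the region. One has a constraint for each set of classes (their Theorem 4.1). The other has quadratically many variables and constraints (Theorem 4.2) and is at least as tight (Theorem 4.3). For a single station with feedback and no idling, both are exact (Theorem 7.2 and the second remark after it). We take these statements together as the main theorem of BPT and prove all of them, for the same networks and policies. We do not treat the extensions that BPT outline for controlled routing, closed networks, higher moments and homogeneous networks.

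The first contribution of this paper is a shorter derivation of the constraints. We count ordered pairs of *distinct* jobs, and equate the rates at which such pairs are created and destroyed. The resulting equations have no constant terms and say that a matrix $M$ is skew-symmetric. This is the second polyhedron. The first polyhedron, and the comparison between the two, are read off from $f^TMf=0$.

The second and main contribution is a direct proof of exactness. The usual proof takes an arbitrary cost vector, runs an adaptive greedy algorithm to construct a dual solution, deduces that a priority rule is optimal, and then passes from all cost vectors to the polyhedron. We take a point of the polyhedron and construct a mixture of priority rules that attains it. The construction is a single induction, and the only outside fact it needs is that a finite Markov chain has a stationary distribution.

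*Literature review.* The single station model is due to Klimov (1974), and the form of its achievable region under nonpreemptive service to Tsoucas (1991). The quadratic-size constraints were found independently by Kumar and Kumar (1994). BPT note that they follow from the test functions $q_rq_s$, where $\mathbf q$ is the queue length vector. Our pair count differs from these functions by a linear term, so the gain in that step is one of bookkeeping.

The closest earlier treatment of the constraints is that of Bertsimas and Niño-Mora (1999a, b). They interpret the constraints as flow conservation and derive work decomposition laws. Our identity (10) is a law of that kind, and we do not claim it as new.

For exactness, BPT invoke the theory of extended polymatroids, due to Bhattacharya, Georgiadis and Tsoucas (1992) and Bertsimas and Niño-Mora (1996). See also Bertsimas, Paschalidis and Tsitsiklis (1995) and Dacre, Glazebrook and Niño-Mora (1999). The shortest complete route known to us combines work decomposition with the greedy and duality argument of that theory. Lemma 5.2 below replaces the latter argument. Its conclusion is a known consequence of the theory, but we are not aware of an earlier occurrence of its proof. The device of choosing weights as a stationary distribution is familiar from game theory and online learning [Hart and Schmeidler (1989), Blum and Mansour (2007)]. Other proofs that an index rule is optimal are reviewed by Scully and Harchol-Balter (2021).

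*Structure of the paper.* Section 2 fixes the model. Section 3 works through a two-class example and is not needed for the proofs. Section 4 derives the two polyhedra for general networks, and Section 5 proves exactness for a single station. Section 6 contains closing remarks.

## 2. Problem formulation

There are $N$ single server stations and a set $E=\{1,\dots,R\}$ of classes. Class $r$ is served at station $\sigma(r)$, and $C_i$ is the set of classes served at station $i$. Class $r$ jobs arrive from outside in a Poisson stream of rate $\lambda_{0r}\ge0$, with at least one of these rates positive. Their service times are exponential with rate $\mu_r>0$. After service, a class $r$ job moves to class $s$ with probability $p_{rs}$, or leaves with probability $p_{r0}$. Arrivals, service times and routing choices are independent.

The network is open, meaning that the powers of the matrix $(p_{rs})_{r,s\in E}$ tend to zero. The traffic equations

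$$\lambda_r=\lambda_{0r}+\sum_{t\in E}\lambda_tp_{tr},\qquad r\in E,\tag{1}$$

therefore have a unique solution. We put $\rho_r=\lambda_r/\mu_r$. As in Section 4.1 of BPT, we assume throughout that

$$\sum_{r\in C_i}\rho_r<1\qquad\text{for every station } i.\tag{2}$$

The state $\mathbf q=(q_1,\dots,q_R)$ lists the number of jobs in each class. A (preemptive, Markovian) *policy* specifies indicators $u_r=u_r(\mathbf q)$ that class $r$ is in service. They satisfy $u_r=0$ if $q_r=0$, and $\sum_{r\in C_i}u_r\le1$. The policy is *work-conserving* if a server idles only when its station is empty. BPT consider the policies that satisfy the following condition.

ASSUMPTION A. The chain has a unique invariant distribution, under which every $q_r$ has a finite second moment.

The *achievable region* of a family of policies is the convex hull of the stationary mean vectors of its members that satisfy Assumption A. For an invariant distribution with finite first moments, we define

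$$n_s=\mathbb E[q_s],\qquad I_{rs}=\mathbb E[u_rq_s],\qquad N_{is}=\mathbb E\Big[\Big(1-\sum_{r\in C_i}u_r\Big)q_s\Big].$$

We work with the means $n_s$. Statements about mean response times $x_s$ follow from Little's law, $n_s=\lambda_sx_s$. We write $\delta_{rs}$ for the Kronecker symbol and $\lambda_0$ for the vector $(\lambda_{0r})$.

Let $\mathcal L$ be the generator of the chain. We use the standard *balance principle*: if $h\ge0$ and the largest change of $h$ in one transition from $\mathbf q$ is integrable, then $\mathbb E[\mathcal Lh]=0$. For bounded $h$ this expresses invariance, since the transition rates are bounded. For general $h$, apply the bounded case to $\min(h,k)$, whose changes are no larger than those of $h$, and let $k\to\infty$ by dominated convergence.

## 3. A simple two-class queue

Consider one work-conserving server, two classes and no feedback. Let $J_{rs}=I_{rs}-\rho_r\delta_{rs}$. This variable counts the class $s$ jobs that are *waiting* while class $r$ is served.

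Pairs of class 1 jobs are created at rate $\lambda_1n_1$ and destroyed at rate $\mu_1J_{11}$. Treating class 2 pairs and mixed pairs in the same way, we get

$$\mu_1J_{11}=\lambda_1n_1,\qquad \mu_2J_{22}=\lambda_2n_2,\qquad \mu_1J_{12}+\mu_2J_{21}=\lambda_1n_2+\lambda_2n_1 .$$

Since $n_s=\rho_s+J_{1s}+J_{2s}$, the first two equations become

$$(1-\rho_1)n_1=\rho_1+J_{21},\qquad (1-\rho_2)n_2=\rho_2+J_{12}.$$

The third then fixes the value of $n_1/\mu_1+n_2/\mu_2$. Thus $(n_1,n_2)$ lies on a line, and the conditions $J_{21}\ge0$ and $J_{12}\ge0$ confine it to a segment. The two priority rules give $J_{21}=0$ and $J_{12}=0$, so they attain the endpoints, and their mixtures fill the segment.

Section 4 extends the counting to networks. Section 5 extends the last step to any number of classes.

## 4. Open networks: Approximate polyhedral characterization

### 4.1. The nonparametric constraints

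Let $Q$ be the set of nonnegative arrays $(n_s,I_{rs},N_{is})$ that satisfy, for all classes $r,s$ and stations $i$,

$$
\begin{aligned}
&\mu_rI_{rs}+\mu_sI_{sr}-\sum_{t\in E}\mu_t(p_{tr}I_{ts}+p_{ts}I_{tr})-\lambda_{0r}n_s-\lambda_{0s}n_r\\
&\qquad=2\lambda_r\delta_{rs}-\lambda_rp_{rs}-\lambda_sp_{sr},
\end{aligned}\tag{3}
$$

$$\sum_{r\in C_i}I_{rs}+N_{is}=n_s.\tag{4}$$

These are constraints (23)–(25) of BPT. For $r=s$, their right-hand side reduces to ours by (1).

Given any array, define

$$J_{rs}=I_{rs}-\rho_r\delta_{rs},\qquad M_{rs}=\lambda_{0r}n_s+\sum_{t\in E}\mu_t(p_{tr}-\delta_{tr})J_{ts}.\tag{5}$$

Substitution shows that (3) is the statement $M_{rs}+M_{sr}=0$.

THEOREM 4.1. *For every policy and every invariant distribution with finite first moments, the array $(n_s,I_{rs},N_{is})$ belongs to $Q$. In particular, this holds under Assumption A.*

PROOF. Nonnegativity and (4) are immediate. The balance principle for $h=q_r$ says that the numbers $\mu_r\mathbb E[u_r]$ solve (1). Hence $\mathbb E[u_r]=\rho_r$, and

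$$J_{ts}=\mathbb E[u_t(q_s-\delta_{ts})].$$

Now let $h=q_r(q_s-\delta_{rs})$, the number of ordered pairs of distinct jobs whose classes are $r$ and $s$. A transition moves one job from some $t$ to some $t'$, where $0$ stands for the outside. Let $\mathbf m$ count the other jobs, so that $m_s=q_s-\delta_{ts}$. Only pairs containing the moving job are affected, so $h$ changes by

$$(\delta_{t'r}-\delta_{tr})\,m_s+(\delta_{t's}-\delta_{ts})\,m_r.$$

The transition has rate $\lambda_{0t'}$ if $t=0$, and rate $\mu_tu_tp_{tt'}$ otherwise. Summing the first term against these rates gives

$$\lambda_{0r}q_s+\sum_{t\in E}\mu_t(p_{tr}-\delta_{tr})\,u_t(q_s-\delta_{ts}),$$

which has mean $M_{rs}$. In the same way, the second term contributes $M_{sr}$. The changes of $h$ grow at most linearly in $\mathbf q$, so the balance principle gives $M_{rs}+M_{sr}=0$. □

### 4.2. The parametric constraints

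Fix a nonempty set $S\subseteq E$. Let $f$ be a nonzero vector that vanishes outside $S$, with the convention $f(0)=0$, and put

$$g(r)=\mu_r\Big[f(r)-\sum_{s\in E}p_{rs}f(s)\Big],\qquad r\in E.$$

We call $f$ *admissible for $S$* if there are numbers $\phi_i\ge0$ such that $g(r)=\phi_i$ for all $r\in C_i\cap S$, where $\phi_i=0$ if $C_i\cap S$ is empty. This is restriction (17) of BPT. Their constants are

$$
\begin{aligned}
N'(S)&=\sum_{r\in E}\lambda_{0r}f(r)^2+\sum_{r\in E}\sum_{s=0}^R\lambda_rp_{rs}\big(f(r)-f(s)\big)^2,\\
D'(S)&=2\Big[\sum_{i=1}^N\phi_i-\lambda_0\cdot f\Big].
\end{aligned}
$$

The traffic equations give two identities:

$$\lambda_0\cdot f=\sum_{r\in E}\rho_rg(r),\qquad N'(S)=2\sum_{r\in E}\rho_rg(r)f(r).\tag{6}$$

The first is (1) multiplied by $f(r)$ and summed. For the second, expand the squares in $N'(S)$. By (1), the square terms add up to $2\sum_r\lambda_rf(r)^2$, while the cross terms are $-2\sum_{r,s}\lambda_rp_{rs}f(r)f(s)$.

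THEOREM 4.2. *If $f$ is admissible for $S$, then $D'(S)>0$, and every point of $Q$ satisfies*

$$f\cdot n\ge N'(S)/D'(S).\tag{7}$$

*In particular, (7) holds for every policy satisfying Assumption A.*

PROOF. On $S$, the vector $f$ is obtained from the nonnegative vector $(\phi_{\sigma(r)}/\mu_r)$ by applying $\sum_{k\ge0}\Pi^k$, where $\Pi=(p_{rs})_{r,s\in S}$. Hence $f\ge0$, and some $\phi_i$ is positive. For $r\notin S$ we then have $g(r)\le0$, so

$$g(r)\le\phi_{\sigma(r)}\ \text{ for all } r,\quad\text{with equality for } r\in S.\tag{8}$$

By (6), (8) and (2), $\lambda_0\cdot f<\sum_i\phi_i$. Thus $D'(S)>0$.

At a point of $Q$ the matrix $M$ is skew-symmetric. By (5) and (6),

$$0=f^TMf=(\lambda_0\cdot f)(f\cdot n)-\sum_{r,s}g(r)I_{rs}f(s)+\tfrac12N'(S).\tag{9}$$

By (4), $(\sum_i\phi_i)\,n_s=\sum_r\phi_{\sigma(r)}I_{rs}+\sum_i\phi_iN_{is}$. Multiply this by $f(s)$, sum over $s$ and use (9) to obtain

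$$
\tfrac12\big[D'(S)\,f\cdot n-N'(S)\big]
=\sum_{s\in S}f(s)\Big[\sum_{r\notin S}\big(\phi_{\sigma(r)}-g(r)\big)I_{rs}+\sum_i\phi_iN_{is}\Big].\tag{10}
$$

By (8), every term on the right is nonnegative. □

REMARK. Theorem 4.1 contains Theorem 4.2 of BPT. Theorem 4.2 contains their Theorems 4.1 and 4.3.

## 5. Single station networks: Complete characterization

We now take $N=1$, which is Klimov's model with preemption. Condition (2) reads $\rho:=\sum_r\rho_r<1$.

For nonempty $S$, let $f_S$ be the admissible vector with $\phi_1=1$. It vanishes outside $S$ and solves

$$f_S(r)=\frac1{\mu_r}+\sum_{s\in S}p_{rs}f_S(s),\qquad r\in S,$$

so it is positive on $S$. Let $b(S)=N'(S)/D'(S)$ be the corresponding bound, and define

$$P=\big\{n\ge0:\ f_S\cdot n\ge b(S)\text{ for all nonempty }S\subseteq E,\ \ f_E\cdot n=b(E)\big\}.$$

Let $Q_0$ be the set of vectors $n$ that extend to a point of $Q$ with $N_{1s}=0$ for all $s$.

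An ordering $\pi$ of $E$ defines a *priority rule*, which always serves the first nonempty class in $\pi$. An *initial segment* of $\pi$ is the set of its first $k$ classes, for some $k\ge1$.

### 5.1. Priority rules and their mixtures

We first check, by the usual Foster–Lyapunov argument, that priority rules are among the policies considered.

LEMMA 5.1. *For a single station with $\rho<1$, every work-conserving policy satisfies Assumption A.*

PROOF. Let $w=f_E\cdot\mathbf q$. For $f_E$ we have $g\equiv1$, so (6) gives $\mathcal Lw=\rho-1<0$ whenever $\mathbf q\ne0$. The jumps of $w$ and the transition rates are bounded. Hence, for small $\gamma>0$, the function $V=e^{\gamma w}$ satisfies, for some $\varepsilon>0$,

$$\mathcal LV=\big(\gamma(\rho-1)+O(\gamma^2)\big)V\le-\varepsilon V,\qquad \mathbf q\ne0.$$

Let $T$ be the hitting time of the empty state. Dynkin's formula, stopped on leaving finite sets, and monotone convergence give $\mathbb E_{\mathbf q}\int_0^TV\,dt\le V(\mathbf q)/\varepsilon$.

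Since $V\ge1$, the empty state is reached from every state. Moreover, a cycle between successive entrances to it has finite mean length and a finite mean integral of $V$. The chain therefore has a unique invariant distribution, and $\mathbb E[V]<\infty$. As $f_E>0$, all moments of $\mathbf q$ are finite. □

Let $n^\pi$ be the mean vector of the priority rule $\pi$, and let $S$ be an initial segment of $\pi$. While a job with class in $S$ is present, the server neither idles nor serves a class outside $S$. Thus $N_{1s}=0$ and $I_{rs}=0$ for $s\in S$ and $r\notin S$, and (10) gives

$$f_S\cdot n^\pi=b(S)\qquad\text{for every initial segment }S\text{ of }\pi.\tag{11}$$

The next lemma uses only (11) and the positivity of $f_S$ on $S$.

LEMMA 5.2. *Suppose that $v\in\mathbb R^E$ satisfies $f_S\cdot v\ge b(S)$ for all nonempty $S\subseteq E$. Then some convex combination $y$ of the vectors $n^\pi$ satisfies $y\le v$.*

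PROOF. We prove the following statement by induction on $|S|$. The lemma is the case $S=E$.

*For every $S\subseteq E$ and every ordering $\tau$ of $E\setminus S$, there is a convex combination $y$ of vectors $n^\pi$, with each $\pi$ ending in $\tau$, such that $y_s\le v_s$ for all $s\in S$.*

If $S$ is empty, take $y=n^\tau$. Otherwise, for each $r\in S$, apply the induction hypothesis to $S\setminus\{r\}$ and the ordering $(r,\tau)$. Call the resulting vector $y^r$, and put

$$a_{rs}=f_S(s)\,(v_s-y^r_s),\qquad r,s\in S.$$

By the induction hypothesis, $a_{rs}\ge0$ for $r\ne s$. Every ordering used in $y^r$ has $S$ as an initial segment, so (11) gives

$$\sum_{s\in S}a_{rs}=f_S\cdot v-b(S)\ge0 .$$

Let $\theta$ be a stationary distribution of the Markov chain on $S$ that jumps from $r$ to $s\ne r$ at rate $a_{rs}$. (One exists whether or not the chain is irreducible.) Set $y=\sum_{r\in S}\theta_ry^r$. For each $s\in S$, the flow into $s$ equals the flow out of $s$, and therefore

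$$f_S(s)\,(v_s-y_s)=\theta_sa_{ss}+\sum_{r\ne s}\theta_ra_{rs}=\theta_sa_{ss}+\theta_s\sum_{t\ne s}a_{st}=\theta_s\sum_{t\in S}a_{st}\ge0.$$

Hence $y_s\le v_s$. All orderings used in $y$ end in $\tau$, which completes the induction. □

### 5.2. Klimov's problem

THEOREM 5.3. *For a single station with $\rho<1$, let $X'$ be the achievable region of the work-conserving policies. Then*

$$X'=Q_0=P=\operatorname{conv}\{n^\pi:\ \pi\text{ an ordering of }E\},$$

*and the vertices of this polytope are exactly the vectors $n^\pi$.*

PROOF. We show that

$$\operatorname{conv}\{n^\pi\}\subseteq X'\subseteq Q_0\subseteq P\subseteq\operatorname{conv}\{n^\pi\}.$$

The first inclusion follows from Lemma 5.1. The second follows from Theorem 4.1, since $Q_0$ is convex and work conservation gives $N_{1s}=0$. The third follows from Theorem 4.2 and from (10), whose right-hand side vanishes when $S=E$ and all $N_{1s}=0$.

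For the last inclusion, let $v\in P$ and take $y\le v$ from Lemma 5.2. By (11), $f_E\cdot y=b(E)=f_E\cdot v$. Since $f_E>0$, this forces $y=v$.

It follows that every vertex is some $n^\pi$. Conversely, (11) gives $R$ constraints of $P$ that are tight at $n^\pi$. They form a triangular system with positive diagonal, so $n^\pi$ is a vertex. □

REMARK 1. The equality $X'=P$ is Theorem 7.2 of BPT. The equality $X'=Q_0$ is their description with $O(R^2)$ variables and constraints.

REMARK 2. The proof of Lemma 5.2 also says how to attain a given $v\in P$. Draw the class of lowest priority from the distribution $\theta$ constructed for $S=E$. Draw the next lowest from the distribution constructed for the remaining classes, and continue. Then use the resulting priority rule forever.

## 6. Reflections

The proof applies balance of flow three times. Applied to jobs, it gives the traffic equations. Applied to pairs of jobs, it gives the constraints. Applied to an auxiliary chain on the classes, it gives the mixture of priority rules that attains a prescribed point.

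Theorem 5.3 implies that some priority rule minimizes any given linear cost over the work-conserving policies. The induction does not compute Klimov's indices, however, and as written it visits every ordering. For computation, one should still use the adaptive greedy algorithm or the linear program over $Q_0$. The characterization itself does not depend on either.
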